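\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SZKL}{\mathrm{SZK_L}}
\newcommand{\qp}{\mathrm{qp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}

\title{Detectability of Linear Codes on the Low-Noise Binary Symmetric Channel Is $\SZKL$-Complete under Quasi-Polynomial Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of blind code detection when the observations are produced by a binary symmetric channel. We prove that deciding whether two given binary linear codes can be told apart from a noisy codeword is complete, under quasi-polynomial-time reductions, for the class $\SZKL$ of problems with logspace statistical zero-knowledge proofs. The crossover probability is part of the input and tends to zero in our hard instances. Consequently, unless all of $\SZKL$, including quadratic residuosity, has randomized quasi-polynomial-time algorithms, no efficient detector succeeds on all pairs of codes that the maximum likelihood detector separates from one observation. Moreover, every logspace pseudorandom generator that is secure against quasi-polynomial-size circuits yields explicit codes on which efficient detection fails.
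\end{abstract}

\section{Introduction}

A receiver in an adaptive communication system often has to find out which channel code is in use before it can decode anything. In the basic form of this blind detection problem, the receiver knows a short list of binary linear codes, observes noisy codewords from one of them, and has to name that code. Many detectors exploit the structure of a particular code family. Those that apply to all linear codes~\cite{Val01,YV12,SKY26} rely on steps with no known efficient implementation in general, such as decoding or finding low-weight parity checks.

Balatsoukas-Stimming and Filos-Ratsikas~\cite{BF18} proved that finding the candidate code closest to the observations is NP-hard, even for a constant number of candidates. However, their reduction chooses the observation. In the application, the observations are drawn by the channel, there may be many of them, and the receiver only needs to name the code that was used. Hardness in this setting is usually derived from the learning parity with noise (LPN) assumption~\cite{BFKL93}, which is itself a statement about noisy linear codes. The worst-case to average-case reductions for LPN~\cite{BLVW19,AGNTV26,GV26} also start from the assumed hardness of coding problems. The first of these works gives a statistical zero-knowledge \emph{upper} bound for decoding very few errors. We are not aware of an earlier proof that detection or decoding under independent binary symmetric noise is hard for a general complexity class.

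\subsubsection*{Contributions}
In Section~\ref{sec:background} we define the \textsc{Code Detectability} problem, which asks whether two codes can be told apart on a binary symmetric channel (BSC). In Section~\ref{sec:main} we prove that it is $\SZKL$-complete under quasi-polynomial-time reductions. The reason is that a linear code over a low-noise BSC can simulate an arbitrary local sampler (Lemma~\ref{lem:main}). In Section~\ref{sec:detectors} we derive conditional lower bounds for detectors that may request any number of observations. The assumptions are generic and make no reference to codes. Two restrictions apply throughout: the reduction is not polynomial, and the crossover probability tends to zero. We return to both in Section~\ref{sec:open}.

The proof builds on several known ideas. We use series-parallel amplification in the style of Valiant~\cite{Vali84}, Blom's key predistribution~\cite{Blom84}, and additive randomized encodings~\cite{HIKR23}. Statistical encodings of this kind were obtained for all functions in~\cite{BEGI25}, and Lemma~\ref{lem:are} is a low-degree special case. We also use the majority construction of string oblivious transfer from~\cite{AIK+20}, packed secret sharing~\cite{FY92}, permuted gate tables~\cite{BMR90}, and Berkowitz's monotone negation on a slice~\cite{Ber82}. The new steps extract suitable participants from independent bit flips (Lemmas~\ref{lem:formula} and~\ref{lem:probe}) and let them share a hidden bit (Lemma~\ref{lem:register}).

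\section{Background}\label{sec:background}

\subsection{Code Detection over the BSC}
All codes are binary and linear, and logarithms are to base two. We write $\qp(m)$ for $2^{(\log m)^{O(1)}}$ and $\Delta$ for total variation distance. An \emph{observation} from a code $C$ of length $n$ is a uniformly random codeword sent over BSC$(p)$. We denote its distribution by $P_C$. For two equiprobable codes and one observation, the maximum likelihood (ML) detector errs with probability $(1-\Delta(P_{C_1},P_{C_2}))/2$. With $N$ observations, the distance grows by a factor of at most $N$.

\begin{center}\fbox{\parbox{0.95\columnwidth}{
{\centering\scshape Code Detectability (CD)\par}\smallskip
\textbf{Input:} Generator matrices of two codes $C_1,C_2$ of the same length and dimension, and a number $p\in(0,\frac12)$ written in binary.\smallskip

\textbf{Output:} ``Yes'' if $\Delta(P_{C_1},P_{C_2})\ge 2/3$, and ``no'' if $\Delta(P_{C_1},P_{C_2})\le 1/3$. One of the two is promised to hold.}}
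\end{center}

\subsection{Logspace Statistical Zero Knowledge}
The class $\SZKL$ consists of the promise problems that have statistical zero-knowledge proofs with a logspace honest verifier and simulator~\cite{DGRV11}. It contains quadratic residuosity and promise versions of discrete logarithm and approximate lattice problems. It has been conjectured to equal SZK~\cite{AGMTW23}. We use two published facts.

\emph{Fact 1}~\cite{DGRV11,SV03}. Given two distributions whose output bits are computed by branching programs from shared uniform bits, deciding whether their distance is at least $2/3$ or at most $1/3$ is $\SZKL$-complete. For any $m$, the thresholds can be improved to $1-2^{-m}$ and $2^{-m}$ in time polynomial in $m$ and the input length.

Call a function \emph{local} if each output bit depends on at most four input bits.

\emph{Fact 2}~\cite{AIK06}. From branching programs for a function $F$, one can compute in polynomial time a local function $\hat F(x,\rho)$ with the following properties. The value $F(x)$ is determined by $\hat F(x,\rho)$. For uniform $\rho$, the distribution of $\hat F(x,\rho)$ can be sampled exactly and efficiently from $F(x)$.

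\subsection{Linear Schemes}
A \emph{linear scheme} is a channel that applies an $\F_2$-linear map to its input and to fresh uniform bits, and sends the result over BSC$(p)$.

Let $\mathsf S$ and $\mathsf T$ be channels with the same inputs. We say that $\mathsf S$ \emph{realizes} $\mathsf T$ with error $\epsilon$ if there are two randomized maps such that, for every input $x$, the \emph{decoder} takes $\mathsf S(x)$ to within distance $\epsilon$ of $\mathsf T(x)$, and the \emph{simulator} takes $\mathsf T(x)$ to within distance $\epsilon$ of $\mathsf S(x)$. For $\epsilon=0$ we call the outputs \emph{equivalent}.

Feeding several linear schemes with the same $p$ with linear functions of an input and of fresh uniform bits gives another linear scheme, and the errors add up. All our simulators run within the time bounds stated for constructing the schemes.

\section{The CD Problem}\label{sec:main}

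\begin{theorem}\label{thm:main}
CD is in $\SZKL$. Conversely, for every problem in $\SZKL$, an instance of length $m$ can be mapped in deterministic time $\qp(m)$ to an instance of CD such that
\begin{align*}
\Delta(P_{C_1},P_{C_2})&\ge 1-2^{-m} &&\text{for yes-instances},\\
\Delta(P_{C_1},P_{C_2})&\le 2^{-m} &&\text{for no-instances}.
\end{align*}
The two codes differ only by a permutation of coordinates. For any fixed $\gamma>0$, we can also require that $p\ge n^{-\gamma}$.
\end{theorem}

The reduction rests on the following lemma.

\begin{lemma}\label{lem:main}
Let $f$ be a local function with $a$ input bits and at most $s$ input and output bits in total. Write $f(X)=(Y,Z)$, where $X$ is uniform and $Z\in\F_2^q$. For $0<\delta<\frac12$, put
\[
L=\Big\lceil\log\frac{100a}{\delta}\Big\rceil,\qquad
\pi=\binom{2aL}{aL}4^{-aL}\ge\frac1{2\sqrt{aL}}.
\]
Let $\mathsf T_f$ be the channel with input $b\in\F_2^q$ that picks one of three cases, announces the case, and outputs
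\begin{enumerate}
\item $b$, with probability $(1-\pi)/2$;
\item $(Y,Z+b)$, with probability $\pi$;
\item nothing, with probability $(1-\pi)/2$.
\end{enumerate}
In time $\qp(s/\delta)$, one can compute a power of two $p$ and a linear scheme over BSC$(p)$ that realizes $\mathsf T_f$ with error $\delta$.
\end{lemma}

The BSC cannot realize arbitrary channels in one-way communication~\cite{GIKOS15}, but the two trivial cases of $\mathsf T_f$ give us enough room. The difficulty is that a linear code on a symmetric channel treats all codewords alike, so any nonlinear computation has to come from the error pattern. This pattern is hard to control: a block that should contain one error often contains none or two.

We proceed in two steps. In Section~\ref{sec:networks} we turn the errors into a random number of \emph{agents}, each of which holds a few secret bits and interacts with a few neighbors. In Section~\ref{sec:local} large groups of agents choose the input of $f$ by a vote whose outcome stays hidden.

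\subsection{Networks from Channel Noise}\label{sec:networks}
A \emph{network} of size $s$ and width $w$ is a channel with input $\mu\in\F_2^s$, described by a simple graph of degree at most $w$ on at most $s$ \emph{sites}. Each site $A$ independently hosts a Poisson number of agents with mean $\lambda_A\le w$, called its \emph{rate}. Each agent $v$ has an independent uniform secret $x_v\in\F_2^w$. The output consists of the list of agents at each site and the following data.
\begin{itemize}
\item Each agent $v$ at $A$ \emph{publishes} $\Lambda_A(\mu)+g_A(x_v)\in\F_2^w$, where $\Lambda_A$ is linear and $g_A$ is arbitrary.
\item For each edge $AA'$ and all agents $v$ at $A$ and $v'$ at $A'$, there are $w$ bits of the form $\langle c(x_v),d(x_{v'})\rangle$. The functions $c,d:\F_2^w\to\F_2^w$ depend only on the edge and on the position of the bit.
\end{itemize}

\begin{lemma}\label{lem:network}
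Given a network of size $s$ and width $w$, one can compute in time $2^{\poly(w,\log(s/\delta))}$ a power of two $p$ and a linear scheme over BSC$(p)$ that realizes it with error $\delta$.
\end{lemma}

Each site will be built from a \emph{formula}. This is a rooted tree whose internal nodes are either \emph{parallel} nodes or \emph{series} nodes, the latter with two children. Each leaf is \emph{active} independently with probability $1/J$. Every node has a \emph{state}, which is either the symbol $\top$ or a set of leaves.
\begin{itemize}
\item A leaf $\ell$ has state $\{\ell\}$ if it is active, and $\top$ otherwise.
\item A parallel node has state $\top$ if some child does. Otherwise its state is the union of the states of its children.
\item If one child of a series node has state $\top$, the node takes the state of the other child. Otherwise its state is $\emptyset$.
\end{itemize}
Active leaves will correspond to channel errors. The state $\top$ will mean that the receiver learns the entire input of the node, so we need it to be rare at the root.

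\begin{lemma}\label{lem:formula}
For $w\ge1$ and $0<\eta<1/100$, there are $B=2^{O(\log^2(w/\eta))}$ and $t=O(w+\log^2(w/\eta))$ with the following property. For all $\lambda\le w$ and $J\ge2$, one can construct a formula with at most $BJ$ leaves such that:
\begin{enumerate}
\item With probability $1-O(\eta)$, the root does not have state $\top$, and all states other than $\top$ have at most $t$ elements.
\item The size of the state of the root is within distance $O(\eta)$ of a Poisson variable with mean $\lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a node with state $S$, put $\alpha=\Pr[S=\top]$, $\beta=\Pr[|S|=1]$, and $\gamma=\mathbb E[(2^{|S|}-1)\mathbf 1_{S\ne\top}]\ge\beta$. Let $R=\lceil2\log(w/\eta)\rceil$ and $\theta=\eta/(14Rw)$.

We start from a \emph{cell}, which consists of $jJ$ leaves in series. Here $j=O(\log(1/\theta))$ is a positive integer with $2je^{-j}\le\theta$. A cell has $4^{-j}\le\alpha\le e^{-j}$ and $j\alpha\le\beta=\gamma\le2j\alpha$. We now perform $R$ rounds, maintaining $\alpha\le\beta\le\theta$ and $\gamma\le2\beta$.

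In a round, we first put $M=\lfloor\theta/\beta\rfloor$ copies of the current formula in parallel, so that $\theta/2\le M\beta\le\theta$. Since $\Pr[S=\emptyset]\ge1-3\beta$, the new parameters satisfy
\begin{align*}
\alpha'&=1-(1-\alpha)^M\in[1-\theta,1]\cdot M\alpha,\\
\beta'&=M\beta\Pr[S=\emptyset]^{M-1}\in[1-3\theta,1]\cdot M\beta,\\
\gamma'&=(1-\alpha+\gamma)^M-(1-\alpha)^M\le(1+3\theta)M\gamma.
\end{align*}
We then put two copies of the result in series, which gives the parameters $(\alpha'^2,2\alpha'\beta',2\alpha'\gamma')$. Thus a round multiplies $\beta/\alpha$ by a factor in $[1.9,2.1]$, and multiplies $\gamma/\beta$ by at most $1+7\theta$. The new value of $\beta$ lies between $\theta^2\alpha/(3\beta)$ and $2\theta^2$.

It follows that the invariants hold and that $1/\beta\le\poly(w/\eta)$ throughout. Each round therefore multiplies the size by $\poly(w/\eta)$. After the last round, $\alpha\le\beta\eta/w$ and $\gamma-\beta\le\beta\eta/w$.

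The root puts $M=\lfloor\lambda/\beta\rfloor$ copies of this formula in parallel. The probability that some copy has state $\top$ or has at least two elements is at most $M\alpha+M(\gamma-\beta)\le2\eta$. The number of copies with exactly one element is binomial, and it is within distance $M\beta^2+\beta\le\eta$ of the required Poisson variable.

Finally, states inside cells have at most one element. Each of the $2^{O(\log^2(w/\eta))}$ other nodes has $\gamma\le e^{2w}$, so its state has more than $t$ elements with probability at most $e^{2w}/(2^t-1)$. A union bound completes the proof.
\end{IEEEproof}

Let $J$ be the least power of two with $J\ge B/\eta$. Identify the leaves with distinct elements of a field of characteristic two and size at most $2BJ$. Write $h(\ell)=(1,\ell,\dots,\ell^{2t-1})$ as a binary vector whose first bit is $1$, and put
\[
\phi(\ell)=h(\ell)\otimes h(\ell)\in\F_2^E .
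\]
Any $2t$ of the vectors $h(\ell)$ are linearly independent. The same holds for the $\phi(\ell)$, because $\phi(\ell)$ contains $h(\ell)$.

\begin{lemma}\label{lem:probe}
Let $\xi\in\F_2^W$ be a random vector generated from $r_0$ uniform bits, and let $r\ge r_0+EW$. Consider the channel with input $\mat V\in\F_2^{E\times W}$ that draws and outputs the active leaves of the above formula. If the root has state $S\neq\top$, it also outputs
\begin{equation}\label{eq:probe}
\big(\mat V^T\phi(\ell)+\xi_\ell\big)_{\ell\in S},
\end{equation}
where the $\xi_\ell$ are independent copies of $\xi$. This channel is realized with error $O(\eta)$ by a linear scheme over BSC$(2^{-r}/J)$ of length $\poly(2^r,BJ)$.
\end{lemma}
\begin{IEEEproof}
We give each node an input matrix, starting with $\mat V$ at the root. A parallel node passes its input to all its children. A series node with input $\mat V$ passes $\mat U$ and $\mat V+\mat U$ to its children, for a fresh uniform matrix $\mat U$.

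Consider a leaf $\ell$ with input $\mat V$. Draw $\xi$, and then draw $\mat R$ uniformly subject to $\mat R^T\phi(\ell)=\xi$. This can be done with $r$ uniform bits. Let $\mat M$ be the matrix whose $2^r$ columns are the vectors $(\mat R,1)$, one for each value of these bits. The leaf transmits a uniform vector $y\in\F_2^{2^r}$ and the vector $(\mat V,0)+\mat My$. Each bit of the latter is repeated enough times that all these bits, over all leaves, are decoded correctly with probability $1-\eta$.

Let $e$ be the error pattern on $y$. The received word $y+e$ is uniform and independent of $e$. Hence, up to the repetition error, the output of the leaf is equivalent to $(\mat V,0)+\mat Me$. The pattern $e$ is within distance $J^{-2}$ of the pattern that is a uniform unit vector with probability $1/J$ and zero otherwise. Making this replacement at all leaves costs $B/J\le\eta$.

Call the leaf active if $e\neq0$. The last output bit shows whether this is so. An inactive leaf reveals $\mat V$. An active leaf reveals $\mat V+\mat R$, which is equivalent to $\mat V^T\phi(\ell)+\xi_\ell$, since it is uniform among the matrices that give this vector.

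Now fix a set of active leaves for which property 1 of Lemma~\ref{lem:formula} holds. We show by induction that the output below a node with input $\mat V$ is equivalent to $\mat V$ if its state is $\top$, and to~\eqref{eq:probe} if its state is $S$. This is clear for parallel nodes. At a series node with a child in state $\top$, one summand of $\mat V$ is known and is independent of $\mat V$, so the node behaves like the other child. Otherwise the children have disjoint states $S$ and $S'$. The vectors $\phi(\ell)$, $\ell\in S\cup S'$, are linearly independent, so the vectors $\mat U^T\phi(\ell)$ are independent and uniform. They mask both outputs completely, in agreement with the state $\emptyset$.
\end{IEEEproof}

Next we let two agents reveal an inner product by adding their messages.

\begin{lemma}\label{lem:are}
For every $\kappa\ge1$, there are randomized encodings of $c\in\F_2^w$ and $d\in\F_2^w$ whose sum realizes the map $(c,d)\mapsto\langle c,d\rangle$ with error $2w\kappa2^{-\kappa}$. They have length $2w\kappa^2$ and use independent uniform seeds of length $O(w\kappa^2)$. For fixed $c$ or $d$, each encoded bit is a polynomial of degree at most two in the seed.
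\end{lemma}
\begin{IEEEproof}
Let $i\le w$, $j\le\kappa$, and $\tau\in\F_2$. The first encoder draws bits $c_{ij}$ uniformly subject to $\sum_jc_{ij}=c_i$ for each $i$. The second draws bits $z_{ij}$ uniformly subject to $\sum_{i,j}z_{ij}=0$. Using uniform vectors $\rho_{ij\tau},\rho'_{ij\tau}\in\F_2^\kappa$, they output the blocks
\[
(c_{ij}+\tau)\,\rho_{ij\tau}\qquad\text{and}\qquad(1+z_{ij}+\tau d_i)\,\rho'_{ij\tau}.
\]
Put $o_{ij}=z_{ij}+c_{ij}d_i$. Block $(i,j,\tau)$ of the sum is zero if $o_{ij}=1$ and $\tau=c_{ij}$. All other blocks are independent and uniform. Unless one of these uniform blocks vanishes, the decoder can read off every $o_{ij}$, and hence $\sum_{i,j}o_{ij}=\langle c,d\rangle$.

Given the $c_{ij}$, the array $(o_{ij})$ is uniform subject to its sum. Except with probability $w2^{1-\kappa}$, each row of this array contains a zero. In that case the bits $c_{ij}$ with $o_{ij}=1$ are independent and uniform. The simulator can therefore generate the sum from $\langle c,d\rangle$ alone.
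\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:network}]
Let $\eta$ be a small constant multiple of $\delta/s$. We apply Lemma~\ref{lem:probe} at every site, with the rate of that site and with a common value of $r$. The agents are the leaves in the state of the root. It remains to define the input $\mat V$ and the noise $\xi$, which we do in blocks of columns.

An agent first draws its secret $x$. In the first block at site $A$, the first row of $\mat V$ is $\Lambda_A(\mu)$, the other rows are zero, and the noise is $g_A(x)$. Since the first bit of $\phi(\ell)$ is $1$, the agent publishes the required vector.

Now fix an edge $AA'$ and one of its inner products. An agent at $A$ draws a uniform binary matrix $\mat P$. For a potential partner $\ell'$ at $A'$, it encodes $c(x)$ by Lemma~\ref{lem:are} with the seed $\mat Ph(\ell')$. Each bit of this encoding has degree at most two in $h(\ell')$. It therefore equals $\langle\xi,\phi(\ell')\rangle$ for a vector $\xi\in\F_2^E$ that depends only on $x$ and $\mat P$. Agents at $A'$ obtain vectors $\xi'$ from $d(x)$ in the same way.

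For each bit position of the encoding, we draw a fresh uniform $E\times E$ matrix $\mat F$. We use $\mat F$ as an input block at $A$ with noise $\xi$, and $\mat F^T$ as an input block at $A'$ with noise $\xi'$. Agents $\ell$ at $A$ and $\ell'$ at $A'$ then reveal $u_\ell=\mat F^T\phi(\ell)+\xi_\ell$ and $u'_{\ell'}=\mat F\phi(\ell')+\xi'_{\ell'}$. These vectors satisfy
\begin{equation}\label{eq:blom}
\langle u_\ell,\phi(\ell')\rangle+\langle u'_{\ell'},\phi(\ell)\rangle
=\langle\xi_\ell,\phi(\ell')\rangle+\langle\xi'_{\ell'},\phi(\ell)\rangle .
\end{equation}

Suppose that each site has at most $t$ agents. Then the vectors $\phi$ of the agents at a site are linearly independent. After changing bases on both sides of $\mat F$, the agents at $A$ reveal distinct noisy rows and those at $A'$ reveal distinct noisy columns. The only dependencies occur where a row meets a column. So the revealed vectors are uniform subject to~\eqref{eq:blom}, and they are equivalent to its right-hand sides.

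These right-hand sides are the sums of the two encodings, for all pairs of agents. An agent's seeds for its at most $t$ partners are independent and uniform. By Lemma~\ref{lem:are} with $\kappa=O(\log(swt/\delta))$, the sums realize all the inner products with total error at most $\delta/4$.

The labels of the agents carry no further information. Given the number of agents at a site, the simulator draws the active leaves by rejection sampling. Stopping after $\poly(t/\eta)$ trials adds error $O(\eta)$ per site. Finally, $t$, $E$, $W$, $r$, and $\log(BJ)$ are all $\poly(w,\log(s/\delta))$, which gives the running time.
\end{IEEEproof}

\subsection{Local Functions from Networks}\label{sec:local}
An input bit of $f$ may occur in many outputs, whereas an agent has few neighbors. We therefore store each input bit in a subnetwork, called a \emph{register}, that can be used $K$ times.

Let $D\ge K$. Take a field $\F$ of characteristic two with at least $2^{16}$ elements and size $O(D)$. In it, fix an ordered list of distinct points, consisting of $2D-1$ \emph{voting points} and $K$ \emph{port points}.

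For each point $e$ and each $1\le j\le D$, there is a \emph{grid site} with variables $u_{j,e},z_{j,e}\in\F$, where $z_{1,e}=u_{1,e}$. For each point $e$, there is also a \emph{terminal site} with a variable $y_e\in\F$. The edges correspond to the equations
\begin{equation}\label{eq:horner}
u_{j,e}=u_{j,e'},\qquad z_{j,e}+u_{j,e}=e\,z_{j-1,e},\qquad y_e=z_{D,e},
\end{equation}
where $e,e'$ are consecutive points, and $j\ge2$ in the second equation. This graph is connected and has degree at most four. The equations describe Horner's rule, so their solutions correspond to the polynomials $P$ of degree less than $D$, with $y_e=P(e)$. Each equation has the form $\psi(k)+\psi'(k')=0$, where $k,k'$ are the variables at its two sites and $\psi,\psi'$ are linear.

The secret of an agent $v$ consists of a bit $r_v$ and two uniform assignments $k_v^0,k_v^1$ to the variables of its site. For adjacent agents $v,v'$, the network outputs
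\begin{equation}\label{eq:twist}
r_v+r_{v'}\quad\text{and}\quad\psi(k_v^i)+\psi'\big(k_{v'}^{\,i+r_v+r_{v'}}\big),\quad i\in\F_2 .
\end{equation}
Each of these bits is an inner product of length at most three, because
\[
k_{v'}^{\,i+r_v+r_{v'}}=k_{v'}^{\,i+r_{v'}}+r_v\,(k_{v'}^0+k_{v'}^1).
\]
For $\sigma\in\F_2$, we call the values $k_v[\sigma]=k_v^{\sigma+r_v}$ \emph{sheet}~$\sigma$. Thus~\eqref{eq:twist} evaluates the equations on both sheets, without saying which sheet is which.

The terminal sites at voting points have rate $2\ln2$, and their agents publish $k_v^0=k_v[r_v]$. A voting point \emph{supports} sheet $\sigma$ if it hosts an agent with $r_v=\sigma$. By Poisson thinning, each point supports each sheet independently with probability $1/2$. A sheet is \emph{open} if at least $D$ points support it, and \emph{shut} if at most $D-K$ do. The sheets are therefore open independently, each with probability exactly $1/2$. The terminal sites at port points are called \emph{ports}, and we specify them later.

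\begin{lemma}\label{lem:register}
Fix the agents of a register and their bits $r_v$, and suppose that every grid site hosts an agent. The values~\eqref{eq:twist} and the publications at voting points have the following properties.
\begin{enumerate}
\item For each agent $v$ and each $i$, they determine whether sheet $i+r_v$ is open. If it is open and $v$ is at a port, they determine $k_v^i$.
\item Let sheet $\sigma$ be shut, and choose a value $\varepsilon_e\in\F$ for each port $e$. There is a translation of sheet $\sigma$ that leaves them unchanged and adds $\varepsilon_e$ to $k_v[\sigma]$ for every agent $v$ at port $e$.
\item They do not change if all bits $r_v$ are complemented and the $k_v^i$ are kept fixed.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By connectivity, $r_v+r_{v'}$ is known for all pairs of agents. So the two sheets, and the points that support them, are known up to exchanging their names.

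Fix a sheet $\sigma$ and choose one agent at each grid site. Let the coefficients of $P$ be the $u$-values, on this sheet, of the chosen agents at the first point. Following the equations~\eqref{eq:horner}, the receiver can compute $k_v[\sigma]-P(e)$ for every agent $v$ at a terminal site $e$. If the sheet is open, the publications give $D$ values of $P$. This determines $P$ and proves the first property.

For the second property, choose a polynomial of degree less than $D$ that vanishes at the points supporting $\sigma$ and equals $\varepsilon_e$ at each port point. This is possible because there are at most $D$ conditions. Add the corresponding solution of~\eqref{eq:horner} to sheet $\sigma$, at every agent of every site. The third property is immediate from~\eqref{eq:twist}.
\end{IEEEproof}

A translation preserves the uniform distribution of the $k_v^i$. The second property thus lets us shift any port value on a shut sheet without changing the distribution of anything else.

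A register with exactly one open sheet stores the name of that sheet as a hidden uniform bit. This happens with probability only $1/2$, so we use several registers for each input and select a suitable one.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:main}]
Let $\eta=\delta/100$. We may assume that $a\ge4$, and we regard each output bit $f_o$ as a function of exactly four distinct inputs. We use a register $(i,l)$ for each input $i\le a$ and each $l\le L$.

\emph{Flags.} Each register has two \emph{flags}. The flag $y_{il}$ is true if at least one sheet is open, and $y'_{il}$ is true if both are. The number $H$ of true flags equals the number of open sheets, so it is binomial with parameters $2aL$ and $1/2$. The three cases of $\mathsf T_f$ will be $H>aL$, $H=aL$, and $H<aL$. They have the required probabilities.

To \emph{disclose} a bit $\zeta$ under a flag, we use a fresh port of that register. Its agents publish $(\zeta+k_v^0,\zeta+k_v^1)$ for the flag $y_{il}$, and $\zeta+k_v^0+k_v^1$ for the flag $y'_{il}$.

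More generally, a \emph{condition} is a polynomial-size formula of ANDs and ORs, applied to flags and to threshold functions of flags. To disclose a bit under a condition, we apply linear secret sharing and disclose each share bit under its flag. We split additively at AND gates, copy at OR gates, and use Shamir's scheme~\cite{Sha79} in characteristic two at thresholds. The shares of the true flags determine the bit if the condition holds, and are independent of it otherwise.

For a flag $y$, let $\bar y$ be the condition that at least $aL$ of the other flags are true. When $H=aL$, this is the negation of $y$. In that case, the condition
\[
\mathrm{sel}_{il}=y_{il}\wedge\bar y'_{il}\wedge\bigwedge_{l'<l}\big(\bar y_{il'}\vee y'_{il'}\big)
\]
holds exactly when $(i,l)$ is the first register of input $i$ with exactly one open sheet. We then call this register \emph{selected}.

\emph{The message.} Write $b=b'+b''$ with $b'$ uniform. We disclose $b'$ under the condition $H\ge aL$, and $b''$ under the condition $H\ge aL+1$.

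\emph{Tables.} Let $f_o$ depend on the inputs $i_1,\dots,i_4$. For every choice of $l_1,\dots,l_4\le L$, we create a \emph{group} of $T$ \emph{table sites}, each of rate $\lambda_1/T$. A table site serves as a fresh port of each of the four registers $(i_j,l_j)$. Its agents have independent secrets $(r_j,k_j^0,k_j^1)$ for these registers, and we put $r=(r_1,\dots,r_4)$.

Index sixteen of the bits of an element of $\F$ by $\omega\in\F_2^4$, and write $(k)_\omega$ for bit $\omega$ of $k$. For each $\omega$, a table agent publishes the \emph{entry}
\begin{equation}\label{eq:table}
f_o(\omega+r)+b''_o+\zeta_\omega+\sum_{j=1}^4\big(k_j^{\omega_j}\big)_\omega .
\end{equation}
Here $b''_o$ is the corresponding bit of $b''$ if $o$ is a position of $Z$, and is zero otherwise. The \emph{masks} $\zeta_\omega$ are fresh uniform bits for each table site. They are disclosed under the condition $\bigwedge_j\mathrm{sel}_{i_jl_j}$.

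The input $\mu$ of the network consists of $b''$, the masks, and all shares. It is a linear function of $b$ and of uniform bits.

\emph{Parameters.} Put $\lambda_1=\lceil\ln(sL^4/\eta)\rceil$ and $T=\lceil sL^4\lambda_1^2/\eta\rceil$. Let $K=\poly(s/\eta)$ bound the number of ports used, and put $D=\lceil(2aLK/\eta)^2\rceil$. Unused ports have rate zero. Grid sites and disclosure ports have rate $\lceil\ln(s'/\eta)\rceil$, where $s'$ is the number of such sites. The network has size $\poly(s/\delta)$ and width $O(\log(s/\delta))$. By Lemma~\ref{lem:network}, a linear scheme realizes it with error $\delta/2$ and can be constructed in time $\qp(s/\delta)$.

The \emph{pattern} consists of the agents and all their bits $r$. It is \emph{good} if the following events hold.
\begin{itemize}
\item Every grid site and disclosure port hosts an agent.
\item Every group of table sites hosts an agent.
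\item No table site hosts more than one agent.
\item Every sheet is open or shut.
\item Every input has a register with exactly one open sheet.
\end{itemize}
Each event fails with probability at most $\eta$. For the fourth, note that a binomial variable with parameters $2D-1$ and $1/2$ takes each value with probability at most $1/\sqrt D$.

Fix a good pattern. By the first property in Lemma~\ref{lem:register}, the receiver knows all flags and every bit whose condition holds. By the second property, all shares under false flags can be replaced by zero without changing the output distribution. Hence,
\begin{quote}
$(*)$ the shares of any bit whose condition fails can be replaced by shares of zero.
\end{quote}

\emph{Cases 1 and 3.} If $H>aL$, the receiver learns $b'$ and $b''$, and hence $b$. Conversely, a simulator that knows $b$ can run the network conditioned on this case. If $H<aL$, then $(*)$ removes $b'$ from the output. Since $b''$ alone is uniform, the output does not depend on $b$, and the simulator can use $b=0$.

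\emph{Case 2.} Let $H=aL$. Let $X_i$ be the name of the open sheet in the selected register of input $i$, and put $(Y,Z)=f(X)$. Complementing all bits $r$ of one selected register flips its $X_i$. It preserves the probability of the pattern, its goodness, and all flags. So, conditioned on a good pattern in this case, $X$ is uniform and is independent of the pattern up to these complementations.

To decode $f_o$, the receiver takes an agent in the group whose four registers are selected. It knows the masks of this agent. It also knows the index $\omega^*$ for which all four $k_j^{\omega^*_j}$ lie on open sheets, and it knows these four values. Since $\omega_j^*+r_j=X_{i_j}$, entry $\omega^*$ yields $f_o(X)+b''_o$. The receiver thus obtains $(Y,Z+b'')$, and adding $b'$ gives $(Y,Z+b)$.

To simulate, we first use $(*)$ to remove the shares of $b''$ and the shares of the masks of all other groups. We claim that $f_o(\omega+r)$ can then be replaced by $f_o(X)$ in every entry~\eqref{eq:table}, without changing the output distribution.
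\begin{itemize}
\item In a group whose registers are not all selected, each mask now occurs in at most one entry and nowhere else. It absorbs the change.
\item In the selected group, entry $\omega^*$ does not change.
\item In the selected group, an entry $\omega\ne\omega^*$ has some $k_j^{\omega_j}$ on a shut sheet. Bit $\omega$ of this value occurs in no other publication. It absorbs the change by the second property in Lemma~\ref{lem:register}.
\end{itemize}

After this replacement, the bits $r$ enter the output only through~\eqref{eq:twist}, which is invariant under complementation. Moreover, $X$ and $b$ enter only through $(Y,Z+b+b')$. The simulator therefore draws a pattern with $H=aL$, draws $b'$ and all other randomness, and inserts the given value of $(Y,Z+b)$. This produces the correct distribution on good patterns.

The simulator conditions on each case by rejection sampling, which is efficient because $\pi\ge1/(2\sqrt{aL})$. Bad patterns contribute error at most $5\eta$, so the total error is less than $\delta$.
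\end{IEEEproof}

\subsection{The Reduction}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Each bit of an observation is a parity of uniform bits plus the result of comparing a uniform number with $p$. It is computed by a polynomial-size branching program, so CD is in $\SZKL$ by Fact 1.

For hardness, we may assume that $m$ is large. Fact 1 gives two distributions. Let $Z$ be a uniform bit, and let $Y$ be a sample from the distribution with index $Z$, encoded by Fact 2. This defines a local function $f_0$ of size $\poly(m)$ with output $(Y,Z)$. For a yes-instance, $Z$ can be computed from $Y$ with error at most $2^{-m}$. For a no-instance, $(Y,Z)$ is within distance $2^{-m}$ of $Y$ together with an independent uniform bit.

Let $f$ consist of $q$ independent copies of $f_0$. Put $n_1=2^q-1$ and $\delta=1/(100mn_1)$, and apply Lemma~\ref{lem:main}. Since $aL\le q^2\poly(m)$, we can choose $q=O(\log m)$ so that $n_1\pi^2\ge2m$.

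We now define a linear scheme $\mathsf S_1$ whose input is one bit. It splits this bit into $n_1$ Shamir shares over $\F_{2^q}$, with reconstruction threshold $(n_1+1)/2$. Each share is sent through its own copy of the scheme that realizes $\mathsf T_f$.

Replace these copies by $\mathsf T_f$, at a cost of $n_1\delta$. By Hoeffding's inequality, each of the following has probability at least $1-e^{-m}$: fewer than half of the shares fall in case 1, and more than half fall in cases 1 and 2 together. For a yes-instance, the shares in case 2 can be recovered. So the input is decoded with error at most
\[
n_1\delta+n_1q2^{-m}+e^{-m}\le1/(20m).
\]
For a no-instance, the shares in case 2 are masked. So
\[
\Delta(\mathsf S_1(0),\mathsf S_1(1))\le2n_1\delta+2n_1q2^{-m}+e^{-m}\le1/4 .
\]

Let $\mathsf S_2$ split its input bit into $m$ additive shares and send each through a copy of $\mathsf S_1$. For a yes-instance, the decoding error is at most $1/20$. For a no-instance, $\Delta(\mathsf S_2(0),\mathsf S_2(1))\le4^{-m}$, because distances multiply under this operation~\cite{SV03}.

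Let $C$ be the code formed by all words that $\mathsf S_2$ can transmit, and let $C_0\subseteq C$ consist of those it can transmit on input $0$. Then $P_{C_0}=\mathsf S_2(0)$, while $P_C$ is the equal mixture of $\mathsf S_2(0)$ and $\mathsf S_2(1)$. With $M=20m$, we output the direct products
\[
C_1=C_0^M\times C^M,\qquad C_2=C^M\times C_0^M .
\]
These codes differ by exchanging their two halves.

For a yes-instance, apply the decoder of $\mathsf S_2$ to the first $M$ blocks. Each block gives $1$ with probability at most $0.05$ under $C_1$, and at least $0.475$ under $C_2$. Comparing the fraction of ones with $1/4$ and using Hoeffding's inequality, we get $\Delta(P_{C_1},P_{C_2})\ge1-2e^{-1.6m}\ge1-2^{-m}$. For a no-instance, the triangle inequality gives $\Delta(P_{C_1},P_{C_2})\le M4^{-m}\le2^{-m}$.

The construction takes time $\qp(m)$, and $1/p\le\qp(m)$. To ensure that $p\ge n^{-\gamma}$, we append zero coordinates to both codes.
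\end{IEEEproof}

\section{Lower Bounds for Detectors}\label{sec:detectors}
Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$~\cite{For87,AH91}, CD is not NP-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses. Nevertheless, Theorem~\ref{thm:main} gives a lower bound for the detection task itself. A \emph{detector} receives $C_1$, $C_2$, and $p$. It may request as many independent observations from the true code as its running time allows.

\begin{corollary}
Suppose that a randomized quasi-polynomial-time detector names the true code with probability at least $2/3$ whenever $\Delta(P_{C_1},P_{C_2})\ge1-1/n$. Then every problem in $\SZKL$ can be solved in randomized quasi-polynomial time.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main}, choose one of the two codes at random, and run the detector on observations from it. For a yes-instance, it succeeds with probability at least $2/3$. For a no-instance, it sees at most $N=\qp(m)$ observations, so it succeeds with probability at most $1/2+N2^{-m}$. Repeating the experiment separates the two cases.
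\end{IEEEproof}

The same construction applies to the mutual information $I(C)$ between a uniform codeword of $C$ and the channel output.

\begin{corollary}
Approximating $I(C)$ to within $1/10$ of a bit, given $C$ and $p$, is $\SZKL$-hard under quasi-polynomial-time Turing reductions.
\end{corollary}
\begin{IEEEproof}
The distribution $\mathsf S_2(1)$ is a translate of $\mathsf S_2(0)$. Hence $I(C)-I(C_0)$ is the mutual information between a uniform input of $\mathsf S_2$ and its output. For a yes-instance, this exceeds $0.7$ by Fano's inequality. For a no-instance, it is at most $\Delta(\mathsf S_2(0),\mathsf S_2(1))\le4^{-m}$.
\end{IEEEproof}

Because our simulators are efficient, we can also obtain an explicit sequence of hard codes from an assumption that has no algebraic structure.

\begin{theorem}
Let $F_m:\F_2^m\to\F_2^{m+1}$ be computable in logarithmic space. Suppose that no circuit family of quasi-polynomial size distinguishes its output from uniform with inverse quasi-polynomial advantage for infinitely many $m$. Then one can compute in time $\qp(m)$ two codes of length $n\ge m$ and a crossover probability $p=p(m)$ such that:
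\begin{enumerate}
\item The ML detector errs with probability at most $2^{-m}$ from one observation.
\item Every circuit family of size $\poly(n)$, reading any number of observations, distinguishes the two codes with advantage $n^{-\omega(1)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $Z$ be a uniform bit. Let $Y$ consist of $m$ independent outputs of $F_m$ if $Z=0$, and let it be uniform if $Z=1$. Encode $Y$ by Fact 2 and construct the codes as in the proof of Theorem~\ref{thm:main}. Since $Y$ determines $Z$ with error at most $2^{-m}$, the analysis for yes-instances proves the first claim.

Circuits of size $\qp(m)$ cannot distinguish $(Y,Z)$ from $Y$ together with an independent uniform bit. The simulator of Lemma~\ref{lem:main} runs in time $\qp(m)$. Replacing the $n_1q$ samples one at a time in the analysis for no-instances shows that such circuits distinguish $\mathsf S_1(0)$ from $\mathsf S_1(1)$ with advantage at most $1/4$.

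We now use Yao's XOR lemma~\cite{GNW11}. It states that if circuits of size $S$ have correlation at most $1/4$ with a bit given a string of length $n'$, then circuits of size $S\cdot\poly(\epsilon/(mn'))-\poly(mn')$ have correlation at most $4^{-m}+\epsilon$ with the sum of $m$ independent such bits, given their strings. Hence the advantage of quasi-polynomial-size circuits on $\mathsf S_2$ is below every inverse quasi-polynomial. A hybrid argument over the blocks and the observations proves the second claim.
\end{IEEEproof}

\section{Open Problems}\label{sec:open}

\subsection{A Fixed Crossover Probability}
Our proof needs $p\to0$, because in Lemma~\ref{lem:probe} a single channel error selects all the randomness of an agent. The bound $p\ge n^{-\gamma}$ comes only from padding. We do not know whether CD is $\SZKL$-hard for some fixed $p$. Our approach would require registers that tolerate a constant fraction of faulty agents.

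\subsection{Polynomial-Time Reductions}
The quasi-polynomial loss arises in two places. The formula of Lemma~\ref{lem:formula} has a logarithmic number of rounds, each of polynomial cost, and every agent uses a polylogarithmic number of random bits. Removing both losses would make CD complete under polynomial-time reductions.

\subsection{Codes Used in Practice}
The codes that we construct are artificial. As asked in~\cite{BF18} for minimum distance detection, it would be interesting to know for which standard families efficient detection is possible when the observations come from the channel.

\section{Conclusion}
We showed that linear codes over a low-noise BSC can simulate arbitrary local samplers. As a result, deciding whether blind detection is possible, with the crossover probability as part of the input, is $\SZKL$-complete under quasi-polynomial-time reductions. Under generic assumptions, efficient detectors fail even on codes that a single observation identifies. The main remaining question is whether the same holds at a fixed noise level.

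\end{document}
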